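\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}\par\noindent}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{Partition-based state estimation of large-scale systems:\\ the transmissions needed for near-centralized accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the subsystems of a partitioned linear Gaussian system must transmit, in the worst case, for each to estimate its own state with an error covariance within a factor $1+\varepsilon$, $0<\varepsilon\le1$, of that of the centralized Kalman filter. The system is assumed detectable, with independent nonsingular noises; the couplings may be arbitrarily strong. A subsystem that interacts with the others through $r$ scalar signals needs to broadcast, on average, at most $r(1+4\varepsilon^{-1}\log(1+\kappa))$ scalars per step, where $\kappa$ is a condition number of its interface. The orders of the subsystems and the numbers of sensors and subsystems play no other role. For linear messages the worst-case requirement is $(1+o(1))\,r\log\kappa/\log(1+\varepsilon)$ as $\kappa\to\infty$. Messages are produced by a local recursive filter. They are processed by a moving horizon estimator that uses the models of the senders and admits convex constraints on local states and disturbances. We also obtain bounds of matching order in bits for stable plants, and per link for networks of polynomial growth with $O(\log(2/\varepsilon))$ exchanges per step.
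\end{abstract}

\section{Introduction}
Power grids, process plants and transport networks are often divided into subsystems with many internal states and sensors, but few physical connections. When each subsystem estimates its own state, accuracy has to be traded against communication, and existing methods can be grouped by what they transmit. Parallel forms of the Kalman filter \cite{Speyer,Hashemipour} are exact, and exchange vectors as large as the state. Filters based on local models \cite{Khan,FarinaCarli} exchange local estimates and covariance data, and are suboptimal. For a given problem, one can optimize a compression matrix \cite{Zhu,Schizas}, the number of messages over a finite horizon \cite{Aspeel}, or the information rate of one link \cite{Tanaka,Sabag}. These methods do not say in advance how the required communication depends on the coupling. The closest structural results concern Riccati equations. Their solutions decay in space \cite{Shin}, which limits how far information must travel. Their off-diagonal blocks are numerically of low rank when those of the data have low rank \cite{Massei}, with bounds that rely on spectral or numerical-range conditions.

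Moving Horizon Estimation (MHE) \cite{Rao} adds the ability to use constraints. Its partition-based form is due to Farina, Ferrari-Trecate and Scattolini \cite{FFS10,FFS24}, who gave three algorithms with different accuracy and transmission requirements. In the first, a subsystem of order $n_i$ sends a window of $N$ estimates, i.e., $Nn_i$ scalars, at every step. In the other two it broadcasts at least $n_i$ scalars. Convergence is proved under conditions that restrict the coupling, and the loss of accuracy is not quantified. Iterative variants \cite{Schneider,Li} approach the centralized estimate by repeating the exchanges within a sampling period.

In this paper we ask what the best possible trade-off is. One would like the transmissions of a subsystem to be governed by the number $r_i$ of signals that cross its boundary, not by its order. The obstacle is causality: each new measurement revises the estimate of the whole past of these signals, and the other subsystems may need that revision at once. Indeed, no bound depending only on $r_i$ and on the condition number $\kappa_i$ defined below allows exact optimality. For detectable linear Gaussian systems with independent nonsingular noises, we show that allowing a factor $1+\varepsilon$ in the covariance removes the obstacle.
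\begin{itemize}
\item With all-to-all communication, an average of $r_i(1+4\varepsilon^{-1}\log(1+\kappa_i))$ scalars per step is enough (Theorem~\ref{th:upper}).
\item For linear messages, the same algorithm, suitably tuned, is worst-case optimal as $\kappa_i\to\infty$, including the leading constant (Theorem~\ref{th:lower} and Corollary~\ref{cor:sharp}).
\item The estimators remain feasible and convergent under valid convex constraints on local states and disturbances (Theorem~\ref{th:constr}). Disturbance constraints had to be given up in \cite{FFS24}.
\item For stable plants, with the open-loop version of $\kappa_i$, the same order is necessary and sufficient in bits, among all randomized nonlinear protocols (Theorems~\ref{th:lower} and~\ref{th:bits}).
\item On graphs of polynomial growth, with $r_i\le r$, bounded $\kappa_i$ and $O(\log(2/\varepsilon))$ neighbor-to-neighbor rounds per step, each link needs to carry only $O(r/\varepsilon)$ scalars per step on average (Theorem~\ref{th:local}).
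\end{itemize}
To our knowledge, bounds of this kind are new. They concern transmissions, not computation.

Several ingredients are borrowed. Transit costs and the use of a monotone optimal cost come from \cite{Rao,FFS24}, orthogonal updates from square-root filtering \cite{Kailath}, and covariance-triggered transmission from \cite{Trimpe}. Counting updates through the growth of a determinant is standard in online learning \cite{Abbasi,Cohen}. Obtaining a global bound from local eigenvalue problems is familiar in domain decomposition \cite{Spillane}.

\medskip\noindent
\textbf{Notation.} We write $(v_1,\dots,v_s)$ for a stacked column vector, $v_{0:t}=(v_0,\dots,v_t)$ and $\|v\|_S^2=v^TSv$. Matrix norms are spectral, matrix inequalities are in the semidefinite order, and $\log$ is the natural logarithm. The \emph{matrix} of a quadratic function is half its Hessian. Vectors and matrices may be empty. We use the Riccati operators
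\[
\mathcal R(P,C,R)=P-PC^T(CPC^T+R)^{-1}CP,\qquad \mathcal R^+(P,A,Q)=APA^T+Q .
\]
Throughout, $0<\varepsilon\le1$.

\section{Partitioned systems}
The plant is
\begin{equation}\label{eq:plant}
\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf w_t,\qquad \mathbf y_t=\mathbf C\mathbf x_t+\mathbf v_t .
\end{equation}
States and outputs are split into $M$ non-overlapping blocks $x^{[i]}\in\mathbb R^{n_i}$ and $y^{[i]}\in\mathbb R^{p_i}$. The diagonal blocks of $\mathbf A$ and $\mathbf C$ are $A^{[i]}$ and $C^{[i]}$. The off-diagonal parts $\tilde{\mathbf A}$ and $\tilde{\mathbf C}$, not both zero, have block rows $\tilde A^{[i]}$ and $\tilde C^{[i]}$. Two subsystems are \emph{neighbors} if a nonzero block of $\tilde{\mathbf A}$ or $\tilde{\mathbf C}$ links them, in either direction.

\begin{assumption}\label{ass}
The pair $(\mathbf A,\mathbf C)$ is detectable. The vectors $x_0^{[i]}$, $w_t^{[i]}$, $v_t^{[i]}$, for all $i$ and $t$, are independent, zero-mean and Gaussian, with covariances $\Pi_0^{[i]},Q^{[i]},R^{[i]}>0$.
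\end{assumption}
This assumption is always in force. The pairs $(A^{[i]},C^{[i]})$ need not be observable.

Let the rows of $F^{[i]}$ be an orthonormal basis of the joint row space of $\tilde A^{[i]}$ and $\tilde C^{[i]}$. Let the rows of $E^{[i]}$ be an orthonormal basis of the joint row space of the $i$-th block columns of $\tilde{\mathbf A}$ and $\tilde{\mathbf C}$. The signals entering and leaving subsystem $i$ are $u_t^{[i]}=F^{[i]}\mathbf x_t$ and $z_t^{[i]}=E^{[i]}x_t^{[i]}$. With $B^{[i]}=\tilde A^{[i]}(F^{[i]})^T$ and $D^{[i]}=\tilde C^{[i]}(F^{[i]})^T$,
\begin{equation}\label{eq:sub}
x^{[i]}_{t+1}=A^{[i]}x^{[i]}_t+B^{[i]}u^{[i]}_t+w^{[i]}_t,\qquad
y^{[i]}_t=C^{[i]}x^{[i]}_t+D^{[i]}u^{[i]}_t+v^{[i]}_t .
\end{equation}
We call $b_t^{[i]}=(u_t^{[i]},z_t^{[i]})\in\mathbb R^{r_i}$ the \emph{interface signal}. Thus $r_i$ is the rank of the incoming coupling plus the rank of the outgoing one. The vectors $\mathbf b_t$ and $\mathbf z_t$ collect the $b_t^{[i]}$ and the $z_t^{[i]}$. By construction, $u_t^{[i]}$ is a linear function, of norm at most one, of the outputs $z_t^{[j]}$ of the neighbors of $i$.

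Omitting the index $i$ on the right-hand sides, define the local cost and the \emph{transit cost}
\begin{align}
J_t^{[i]}&=\|x_0\|^2_{\Pi_0^{-1}}+\sum_{k=0}^{t-1}\|x_{k+1}-Ax_k-Bu_k\|^2_{Q^{-1}}+\sum_{k=0}^{t}\|y_k-Cx_k-Du_k\|^2_{R^{-1}},\label{eq:J}\\
\Xi_t^{[i]}(b_{0:t};y_{0:t})&=\min_{x_{0:t}}\big\{J_t:\ Ex_k=z_k,\ k=0,\dots,t\big\}.\label{eq:Xi}
\end{align}
The \emph{condition number} of the interface of subsystem $i$ is
\begin{equation}\label{eq:kappa}
\kappa_i=\gamma\lambda_i,\qquad
\lambda_i=\sup_t\max_{\|b_{0:t}\|\le1}\Xi_t^{[i]}(b_{0:t};0),\qquad
\gamma=\sup_t\|\Cov(\mathbf b_{0:t}\mid\mathbf y_{0:t-1})\|,
\end{equation}
where $\mathbf y_{0:-1}$ is empty. Here $\lambda_i$ is the largest precision that subsystem $i$ can provide on its interface, and $\gamma$ is the largest uncertainty that a centralized estimator leaves on the interfaces. If $\mathbf A$ is Schur we also use the open-loop constants $\bar\gamma=\sup_t\|\Cov(\mathbf b_{0:t})\|\ge\gamma$ and $\bar\kappa_i=\bar\gamma\lambda_i$.

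\begin{lemma}\label{le:finite}
The matrices $\Cov(\mathbf x_{0:t}\mid\mathbf y_{0:t-1})$ are bounded uniformly in $t$, so that $\gamma<\infty$. If $\mathbf A$ is Schur, then $\bar\gamma<\infty$. Moreover, in terms of the data of subsystem $i$,
\[
\lambda_i\le\max\{\|\Pi_0^{-1}\|,\|Q^{-1}\|\}\,(1+\|[A\ \ B]\|)^2+\|R^{-1}\|\,\|[C\ \ D]\|^2 .
\]
\end{lemma}
All proofs are in Appendix~\ref{app:proofs}.

\section{A partition-based algorithm with reduced transmissions}
\subsection{Transmission models and local models of the interface}
We consider the two topologies of \cite{FFS24}. In both, messages sent at step $t$ may depend on the measurements at time $t$, and arrive before the estimates of step $t$ are computed.

\smallskip\noindent
\textbf{Model 1}: only neighbors communicate. Unlike in \cite{FFS24}, a step may contain several rounds.

\smallskip\noindent
\textbf{Model 2}: each subsystem broadcasts to all the others.

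\smallskip
Model~2 is used until Section~\ref{sec:local}. We first turn each subsystem into a sensor of its own interface. Omit the index $i$, and consider the Kalman filter that the subsystem could run if $b$ were known. Let $\bar C=[C^T\ E^T]^T$, $\bar R=\diag(R,0)$, $\Sigma_0=\Pi_0$ and
\[
\Lambda_k=\bar C\Sigma_k\bar C^T+\bar R,\qquad \Sigma_{k+1}=\mathcal R^+(\mathcal R(\Sigma_k,\bar C,\bar R),A,Q).
\]
Since $\Sigma_k>0$, $R>0$ and $E$ has full row rank, $\Lambda_k>0$. The filter, started from $\chi_0=0$, is
\begin{equation}\label{eq:filter}
\nu_k=\Lambda_k^{-1/2}\big((y_k-Du_k,\,z_k)-\bar C\chi_k\big),\qquad
\chi_{k+1}=A\chi_k+Bu_k+A\Sigma_k\bar C^T\Lambda_k^{-1/2}\nu_k .
\end{equation}
Let $\xi_k$ be the output of \eqref{eq:filter} when $b$ is set to zero. The subsystem can compute it from its own measurements. Let $\phi_k$ be the state of \eqref{eq:filter} when $y$ is set to zero. By superposition, \eqref{eq:filter} defines matrices $\mathcal A_k$, $\mathcal C_k$ such that
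\begin{equation}\label{eq:virtual}
\phi_{k+1}=\mathcal A_k(\phi_k,b_k),\quad\phi_0=0,\qquad \xi_k=\mathcal C_k(\phi_k,b_k)+\nu_k .
\end{equation}
In stacked form, $\xi_{0:t}=\mathcal G_tb_{0:t}+\nu_{0:t}$.

\begin{lemma}\label{le:virtual}
For all $b_{0:t}$ and $y_{0:t}$ one has $\Xi^{[i]}_t(b_{0:t};y_{0:t})=\|\xi^{[i]}_{0:t}-\mathcal G^{[i]}_tb_{0:t}\|^2$. In particular, $\|\mathcal G_t^{[i]}\|^2\le\lambda_i$. Along the trajectories of \eqref{eq:plant}, the entries of the vectors $\nu_k^{[i]}$, for all $i$ and $k$, are independent standard Gaussian variables.
\end{lemma}

\subsection{The estimation problems}
Subsystem $j$ broadcasts, in place of $\xi_k^{[j]}$, a vector $m_k^{[j]}$ defined in Section~\ref{sec:enc}. It is a noisy reading of $\mathcal D_k^{[j]}(\phi_k^{[j]},b_k^{[j]})$, where $\mathcal D_k^{[j]}$ does not depend on the data. We denote by $\tilde{\mathcal G}_t^{[j]}$ the map from $b^{[j]}_{0:t}$ to these noise-free readings, $k=0,\dots,t$.

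The decision variable of subsystem $i$ at time $t$ is $\theta=\theta_{0:t}$, with $\theta_k=(x_k^{[i]},(z_k^{[j]})_{j\ne i})$. It determines $\mathbf b_{0:t}$. Problem MHE-$i$ is
\begin{equation}\label{eq:mhe}
\min_{\theta\in\mathbb K_t}\ \tilde J_t(\theta),\qquad
\tilde J_t(\theta)=J_t^{[i]}+\sum_{j\ne i}\|m^{[j]}_{0:t}-\tilde{\mathcal G}_t^{[j]}b^{[j]}_{0:t}\|^2 .
\end{equation}
Its minimizer is $\hat\theta$, and the corresponding estimate of $x_t^{[i]}$ is $\hat x^{[i]}_{t/t}$. The set $\mathbb K_t$ is closed, convex and independent of the data. It constrains only $\theta_{t-N},\dots,\theta_t$, for a fixed horizon $N\ge0$. It can express bounds on the local states, on the local disturbances $x^{[i]}_{k+1}-A^{[i]}x^{[i]}_k-B^{[i]}u^{[i]}_k$, and on any interface signal.

The stages before $t-N$ interact with the later ones only through $(x^{[i]}_{t-N},(\phi^{[j]}_{t-N})_{j\neq i})$. Forward dynamic programming therefore replaces them exactly by a quadratic initial penalty on the reachable values of this vector, and the size of \eqref{eq:mhe} does not grow with $t$. We keep the form \eqref{eq:mhe} for the analysis.

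\subsection{Computation of the messages}\label{sec:enc}
Fix $\alpha,\beta>0$ and omit the index $i$. The subsystem keeps a buffer $s_t$ of readings not yet sent, whose noise-free value is $S_t\phi_t$. It also keeps a matrix $\Omega_t$, which is the covariance that $\phi_t$ would have, given the past messages, if $b$ were white with covariance $(\alpha/\beta)I$ and independent of $\nu$. Initially $s_0$ and $S_0$ are empty and $\Omega_0=0$. At time $t$, form
\begin{equation}\label{eq:enc1}
\bar s_t=(s_t,\xi_t),\qquad
\bar S_t=\begin{bmatrix}[S_t\ \ 0]\\ \mathcal C_t\end{bmatrix},\qquad
\bar\Omega_t=\diag\Big(\Omega_t,\frac\alpha\beta I_{r_i}\Big),\qquad
Z_t=\bar S_t\bar\Omega_t\bar S_t^T ,
\end{equation}
and the following two subspaces of $\im Z_t$:
\begin{enumerate}[I)]
\item $\mathcal U_t'$, spanned by the eigenvectors of $Z_t$ with eigenvalue larger than $\alpha$. These readings have become too informative to be withheld.
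\item $\mathcal U_t''=\bar S_t(\ker\mathcal A_t\cap\im\bar\Omega_t)$. These readings respond to interface trajectories that leave no trace in $\phi_{t+1}$.
\end{enumerate}
Let the columns of $U_t$ be an orthonormal basis of $\mathcal U_t'+\mathcal U_t''$, and let those of $V_t$ complete it to an orthonormal basis of $\im Z_t$. The message and the updates are
\begin{subequations}\label{eq:enc2}
\begin{align}
m_t&=U_t^T\bar s_t,&\mathcal D_t&=U_t^T\bar S_t,\\
s_{t+1}&=V_t^T\bar s_t,&\Omega_{t+1}&=\mathcal R^+(\mathcal R(\bar\Omega_t,\mathcal D_t,I),\mathcal A_t,0),
\end{align}
\end{subequations}
and $S_{t+1}$ is any solution of
\begin{equation}\label{eq:enc3}
S_{t+1}\mathcal A_t\bar\Omega_t=V_t^T\bar S_t\bar\Omega_t .
\end{equation}
A solution exists because $V_t^T\bar S_t$ vanishes on $\ker\mathcal A_t\cap\im\bar\Omega_t$.

\section{Accuracy and transmission requirements}
Let $P_t^{[i]}=\Cov(x_t^{[i]}\mid\mathbf y_{0:t})$ be the error covariance of the centralized Kalman filter for subsystem~$i$.

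\begin{definition}
An estimation scheme is \emph{$\varepsilon$-optimal} if, for all $i$ and $t$,
\[
\mathbb E\big[(x_t^{[i]}-\hat x^{[i]}_{t/t})(x_t^{[i]}-\hat x^{[i]}_{t/t})^T\big]\le(1+\varepsilon)P_t^{[i]} .
\]
It is \emph{linear} if each transmitted scalar is a linear function of the data available to the sender, with coefficients and schedule that do not depend on the data. A subsystem, or a link, has \emph{load} at most $L$ if, for every $t$, it transmits at most $L(t+1)$ scalars in steps $0,\dots,t$.
\end{definition}

The following lemma contains the properties of the messages. It involves one subsystem only.

\begin{lemma}\label{le:enc}
For every $t$, the recursion \eqref{eq:enc1}--\eqref{eq:enc3} of subsystem $i$ satisfies:
\begin{enumerate}[a)]
\item $\dim s_{t+1}\le n_i$ and $\dim m_t\le n_i+r_i$. There is a data-independent matrix $O_t$ with orthonormal rows such that $m_{0:t}=O_t\xi_{0:t}$ and $\tilde{\mathcal G}_t=O_t\mathcal G_t$.
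\item $\mathcal G_t^T\mathcal G_t\le(1+\alpha)\tilde{\mathcal G}_t^T\tilde{\mathcal G}_t+\beta I$.
\item $\sum_{k=0}^t\dim m_k\le(t+1)L_i$, where
\begin{equation}\label{eq:load}
L_i=r_i\left(1+\frac{\log(1+\alpha\lambda_i/\beta)}{\log(1+\alpha)}\right).
\end{equation}
\end{enumerate}
\end{lemma}

The main results are the next two theorems.

\begin{theorem}\label{th:upper}
Let $\alpha>0$ and $0<\beta<1/\gamma$. Subsystem $i$ has load at most $L_i$ and, in the absence of constraints, the solution of MHE-$i$ satisfies, at all times,
\begin{equation}\label{eq:main}
\Cov(\theta-\hat\theta)\le\frac{1+\alpha}{1-\beta\gamma}\,\Cov(\theta\mid\mathbf y_{0:t}).
\end{equation}
In particular, for $\alpha=\varepsilon/3$ and $\beta=\alpha/\gamma$ the scheme is linear and $\varepsilon$-optimal, and
\[
L_i\le r_i\Big(1+\frac4\varepsilon\log(1+\kappa_i)\Big).
\]
\end{theorem}
The only global quantity needed to generate the messages is $\gamma$. Any upper bound can replace it, and affects the load bound only through a logarithm. Since $\theta$ determines $x_t^{[i]}$ and $u_t^{[i]}$, the factor in \eqref{eq:main} also applies to one-step prediction, which is the timing used in \cite{FFS24}.

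For the converse we also consider \emph{binary} schemes. Their messages are bit strings, computed by arbitrary and possibly randomized rules. The string received in one step must belong to a prefix-free set known beforehand to the receiver.

\begin{theorem}\label{th:lower}
Let $r\ge1$ be an integer and $\kappa\ge2$. For each of the following statements there is a system with $M=2$, $\mathbf A$ Schur, $r_1=r_2=r$ and $\kappa_i\le\bar\kappa_i\le\kappa$ for which it holds at every sufficiently large $t$, whatever the number of rounds per step.
\begin{enumerate}[I)]
\item In any $\varepsilon$-optimal linear scheme, subsystem $2$ sends at step $t$ at least $r\lfloor\log(\kappa/2)/\log(1+\varepsilon)\rfloor$ scalars.
\item In any $\varepsilon$-optimal binary scheme, subsystem $2$ sends at step $t$ at least $r\lfloor\log(\kappa/2)/\log(1+4\varepsilon)\rfloor$ bits in expectation.
\end{enumerate}
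\end{theorem}

Let $L^*(r,\kappa,\varepsilon)$ be the infimum of the numbers $L$ such that every system with $r_i\le r$ and $\kappa_i\le\kappa$ for all $i$ admits, under Model~2, an $\varepsilon$-optimal linear scheme with all loads at most $L$.

\begin{corollary}\label{cor:sharp}
For $\kappa\ge2$,
\[
r\left\lfloor\frac{\log(\kappa/2)}{\log(1+\varepsilon)}\right\rfloor\le L^*(r,\kappa,\varepsilon)\le r+r\Big(1+\frac2{\log\kappa}\Big)\frac{\log(1+\kappa\log\kappa)}{\log(1+\varepsilon)} .
\]
Hence, as $\kappa\to\infty$ and uniformly in $r$ and $\varepsilon$,
\[
L^*(r,\kappa,\varepsilon)=(1+o(1))\,\frac{r\log\kappa}{\log(1+\varepsilon)} .
\]
\end{corollary}

\subsection{Constraints and convergence}
Let $\mathcal E_t$ be the value of $\sum_jJ_t^{[j]}$ at the true signals, i.e., the weighted energy of the initial state and of the noises. The first two parts of the next result are deterministic.

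\begin{theorem}\label{th:constr}
Let $\alpha=\varepsilon/3$, $\beta=\alpha/\gamma$ and $N\ge0$.
\begin{enumerate}[I)]
\item If the true $\theta$ belongs to $\mathbb K_t$ for all $t$, then MHE-$i$ always has a unique solution, and
\[
\|x_t^{[i]}-\hat x^{[i]}_{t/t}\|^2_{(P_t^{[i]})^{-1}}\le(1+\varepsilon)\mathcal E_t .
\]
\item If moreover $\sup_t\mathcal E_t<\infty$, as in the noise-free case, then $x_t^{[i]}-\hat x^{[i]}_{t/t}\to0$.
\item Fix $t$, and condition the Gaussian law on the event $\theta\in\mathbb K_t$, assumed to have positive probability. Let $\hat x^c$ be the estimate of $x_t^{[i]}$ obtained by minimizing the centralized cost $\sum_jJ_t^{[j]}$ subject to $\theta\in\mathbb K_t$. Then, with $P_t^{[i]}$ still denoting the Kalman covariance,
\[
\Cov\big(\hat x^c\mid y^{[i]}_{0:t},(m^{[j]}_{0:t})_{j\ne i}\big)\le\varepsilon P_t^{[i]} .
\]
\end{enumerate}
\end{theorem}
Part~III says that the messages also suffice to reproduce the centralized constrained estimate. The estimate that does so is a conditional mean, and need not coincide with $\hat x^{[i]}_{t/t}$.

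\subsection{Digital links and neighbor-to-neighbor communication}\label{sec:local}
\begin{theorem}\label{th:bits}
If $\mathbf A$ is Schur, there is an $\varepsilon$-optimal binary scheme for Model~2, using shared random dithers, in which the expected number of bits sent by subsystem $i$ in steps $0,\dots,t$ is at most $44\,(t+1)\,r_i\,\varepsilon^{-1}\log(1+\bar\kappa_i)$.
\end{theorem}
Together with Theorem~\ref{th:lower}, this shows that the worst-case bit rate over stable systems with $r_i\le r$ and $\bar\kappa_i\le\kappa$ is of order $r\varepsilon^{-1}\log\kappa$ for all $\kappa\ge10$.

For Model~1, let $\mathcal N(i,d)$ be the set of subsystems within graph distance $d$ of $i$. The plant may again be unstable.

\begin{theorem}\label{th:local}
Suppose that $r_i\le r$, $\kappa_i\le\kappa$ and $|\mathcal N(i,d)|\le(1+d)^g$ for all $i$ and $d$. There is an $\varepsilon$-optimal linear scheme for Model~1 with at most $c\log(2/\varepsilon)$ rounds per step and load at most $c\,r/\varepsilon$ on every link, where $c$ depends only on $\kappa$ and $g$.
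\end{theorem}
By Theorem~\ref{th:lower}, the order $r/\varepsilon$ cannot be improved when $\kappa\ge4$.

\section{Algorithmic summary}
We collect the steps of the scheme of Theorems~\ref{th:upper} and~\ref{th:constr}.

\medskip\noindent\textbf{Design (independent of the measurements)}
\begin{itemize}
\item Choose $\varepsilon$, $N$ and a number $\gamma'\ge\gamma$. Set $\alpha=\varepsilon/3$ and $\beta=\alpha/\gamma'$.
\item Give each estimator the local models \eqref{eq:sub}, their covariances, and a common rule for choosing $U_t$, $V_t$ and $S_{t+1}$. It can then generate all the matrices in \eqref{eq:virtual} and \eqref{eq:enc1}--\eqref{eq:enc3}, so that no matrix is transmitted online.
\end{itemize}
\noindent\textbf{Online operation.} At time $t$, subsystem $i$
\begin{itemize}
\item computes $\xi_t^{[i]}$ by running \eqref{eq:filter} with $b=0$;
\item broadcasts $m_t^{[i]}$ and stores $s_{t+1}^{[i]}$, as given by \eqref{eq:enc2};
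\item receives the other messages, solves MHE-$i$ and updates its initial penalty.
\end{itemize}

\section{Discussion and conclusions}
In the worst case, the communication needed for near-centralized accuracy is set by the interfaces of the subsystems. For large $\kappa_i$ it is proportional to $r_i\log\kappa_i$, which can therefore serve to compare partitions. Strong coupling is not an obstacle, since it acts only through the logarithm of $\kappa_i$. The bounds improve on sending local estimates or measurements when $n_i$ and $p_i$ exceed $L_i$, that is, for large subsystems with few connections. A particular system may need much less than the worst case.

The results have some limits. The load is a running average: the messages have time-varying size, and one step may carry up to $n_i+r_i$ scalars. We do not know whether the same bound can be met at every step, or with time-invariant messages. Under Model~2 each estimator uses the models of all the senders, and its initial penalty has as many arguments as the full state. The scheme of Theorem~\ref{th:local} is local online, but part of its schedule is computed from global covariances. Finally, a subsystem does not exploit constraints on the internal states of the others.

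\appendix
\section{Least squares and coding}
The proofs use the following standard facts.
\begin{enumerate}[(F1)]
\item For $W>0$, one has $XW^{-1}X^T\le aI$ if and only if $X^TX\le aW$.
\item Let $x$ have density proportional to $e^{-J(x)/2}$, with $J$ quadratic and strictly convex, and let $T$ have full row rank. Then $\Cov(Tx)^{-1}$ is the matrix of $\theta\mapsto\min\{J(x):Tx=\theta\}$.
\item If $d=X\theta+n$, where $X$ has full column rank and $n$ has zero mean and identity covariance, the least-squares error is $(X^TX)^{-1}X^Tn$ and has covariance $(X^TX)^{-1}$. No independence of $n$ and $\theta$ is needed.
\item If a standard Gaussian vector is conditioned on a convex set of positive probability, every $l$-Lipschitz real function of it has variance at most $l^2$ \cite{BL}.
\item Let $\tau$ be uniform on $[-\sqrt3,\sqrt3]$ and independent of a $\sigma$-field for which the real variable $s$ is measurable. Let $\iota$ be the integer nearest to $(s+\tau)/\sqrt{12}$. Then $q=\sqrt{12}\,\iota-\tau-s$ is independent of that $\sigma$-field, with zero mean and unit variance \cite{Schuchman}.
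\item The integers have a prefix-free code with lengths at most $2+2\log_2(1+|\iota|)$ \cite{Elias}.
\item The expected length of a prefix-free code is at least the entropy. A real variable with second moment $\sigma^2$ has differential entropy at most $\frac12\log_2(2\pi e\sigma^2)$, with equality for a zero-mean Gaussian \cite{Cover}.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\pf{Lemma~\ref{le:finite}}
Choose $\mathbf L$ with $\mathbf A-\mathbf L\mathbf C$ Schur. The corresponding predictor has error $e_{k+1}=(\mathbf A-\mathbf L\mathbf C)e_k+\mathbf w_k-\mathbf L\mathbf v_k$, $e_0=\mathbf x_0$. This is the convolution of a summable kernel with independent vectors of bounded covariance, so $\|\Cov(e_{0:t})\|$ is bounded in $t$. The predictions up to time $t$ use only $\mathbf y_{0:t-1}$, hence $\Cov(\mathbf x_{0:t}\mid\mathbf y_{0:t-1})\le\Cov(e_{0:t})$. If $\mathbf A$ is Schur, the choice $\mathbf L=0$ bounds $\Cov(\mathbf x_{0:t})$. The bound on $\lambda_i$ follows by inserting $x_k=E^Tz_k$ and $y_k=0$ in \eqref{eq:J}, since then $\|(x_k,u_k)\|=\|b_k\|$.\eop

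\pf{Lemma~\ref{le:virtual}}
Fix $u_{0:t}$, and let $\omega$ collect $x_0$, $w_{0:t-1}$ and $v_{0:t}$, each normalized by the inverse square root of its covariance. By \eqref{eq:sub}, the sequence $(y_k,z_k)_{k\le t}$ minus the response to $u$ is a vector $d=\Gamma\omega$, and
\[
\Xi_t=\min\{\|\omega\|^2:\Gamma\omega=d\}=d^T(\Gamma\Gamma^T)^{-1}d .
\]
The Kalman filter \eqref{eq:filter} computes $\nu_{0:t}=\Psi d$, with $\Psi$ invertible and $\Psi\Gamma\Gamma^T\Psi^T=I$ \cite{Kailath}. Hence $\Xi_t=\|\nu_{0:t}\|^2$. Along the trajectories of \eqref{eq:plant}, $\nu^{[i]}_{0:t}=\Psi\Gamma\omega^{[i]}$ whatever $u^{[i]}$ is. These vectors are standard Gaussian, and they are independent because the $\omega^{[i]}$ are.\eop

\pf{Lemma~\ref{le:enc}}
Let $\Phi_t$ be the map $b_{0:t-1}\mapsto\phi_t$. Put $T_t=\diag(\Phi_t,I_{r_i})$, so that $T_tb_{0:t}=(\phi_t,b_t)$ and $\Phi_{t+1}=\mathcal A_tT_t$. With $W_{-1}$ empty, define
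\[
W_t=\frac\beta\alpha I+\tilde{\mathcal G}_t^T\tilde{\mathcal G}_t,\qquad W_t^-=\diag\Big(W_{t-1},\frac\beta\alpha I_{r_i}\Big).
\]
Then $W_t=W_t^-+T_t^T\mathcal D_t^T\mathcal D_tT_t$. Induction and the matrix inversion lemma give
\begin{equation}\label{eq:Om}
\bar\Omega_t=T_t(W_t^-)^{-1}T_t^T,\qquad \Omega_{t+1}=\Phi_{t+1}W_t^{-1}\Phi_{t+1}^T .
\end{equation}
In particular $\im\bar\Omega_t=\im T_t$ and $\im Z_t=\im\bar S_tT_t$, and \eqref{eq:enc3} is equivalent to
\begin{equation}\label{eq:Y}
S_{t+1}\Phi_{t+1}=V_t^T\bar S_tT_t=:Y_t .
\end{equation}

\textbf{a)} The columns of $V_t$ are independent and lie in $\im\bar S_tT_t$, so $Y_t$ has full row rank. By \eqref{eq:Y}, $\dim s_{t+1}=\rank Y_t\le n_i$. Also, $\dim m_t\le\rank Z_t\le n_i+r_i$. Define matrices with orthonormal rows by
\[
\bar O_t=\diag(I,[U_t\ V_t]^T)\diag(\bar O_{t-1},I),
\]
with $\bar O_{-1}$ empty. We claim that, for all $b=b_{0:t}$,
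\begin{equation}\label{eq:inv}
\bar O_t\xi_{0:t}=(m_{0:t},s_{t+1}),\qquad \bar O_t\mathcal G_tb=(\tilde{\mathcal G}_tb,Y_tb),\qquad \|\bar O_t\mathcal G_tb\|=\|\mathcal G_tb\| .
\end{equation}
Assume this at time $t-1$. Then $\diag(\bar O_{t-1},I)$ maps $\xi_{0:t}$ to $(m_{0:t-1},\bar s_t)$. It maps $\mathcal G_tb$ to $(\tilde{\mathcal G}_{t-1}b_{0:t-1},\bar S_tT_tb)$, without changing its norm. The vector $\bar S_tT_tb$ lies in $\im Z_t$, on which $[U_t\ V_t]^T$ is an isometry. This proves \eqref{eq:inv}. Take for $O_t$ the rows of $\bar O_t$ that give $m_{0:t}$.

\textbf{b)} The columns of $V_t$ are orthogonal to $\mathcal U_t'$. Hence, by \eqref{eq:Om} and \eqref{eq:Y},
\[
Y_t(W_t^-)^{-1}Y_t^T=V_t^TZ_tV_t\le\alpha I .
\]
By (F1), $Y_t^TY_t\le\alpha W_t^-\le\alpha W_t=\beta I+\alpha\tilde{\mathcal G}_t^T\tilde{\mathcal G}_t$. By \eqref{eq:inv}, $\mathcal G_t^T\mathcal G_t=\tilde{\mathcal G}_t^T\tilde{\mathcal G}_t+Y_t^TY_t$, and the claim follows.

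\textbf{c)} Since $\mathcal U_k'\subseteq\im U_k$, the matrix $U_k^TZ_kU_k\ge0$ has at least $\dim\mathcal U_k'$ eigenvalues larger than $\alpha$. Therefore
\[
\frac{\det(\frac\alpha\beta W_k)}{\det(\frac\alpha\beta W_{k-1})}=\frac{\det W_k}{\det W_k^-}=\det(I+U_k^TZ_kU_k)\ge(1+\alpha)^{\dim\mathcal U_k'} .
\]
The matrix $W_t$ has size $r_i(t+1)$ and $\|\tilde{\mathcal G}_t\|^2\le\lambda_i$, so $\det(\frac\alpha\beta W_t)\le(1+\alpha\lambda_i/\beta)^{r_i(t+1)}$. Multiplying over $k$ gives
\[
\sum_{k=0}^t\dim\mathcal U_k'\le r_i(t+1)\frac{\log(1+\alpha\lambda_i/\beta)}{\log(1+\alpha)} .
\]
Finally, $\dim\mathcal U_k''\le\dim(\ker\mathcal A_k\cap\im T_k)=\rank\Phi_k+r_i-\rank\Phi_{k+1}$. The sum of these terms over $k\le t$ is at most $r_i(t+1)$.\eop

\pf{Theorem~\ref{th:upper}}
Fix $i$ and $t$. The conditional density of $\mathbf x_{0:t}$ given $\mathbf y_{0:t}$ is proportional to $\exp(-\frac12\sum_jJ_t^{[j]})$. Once $\theta$ is fixed, so are all interface signals, and the minimization over the remaining variables splits over $j\ne i$. By Lemma~\ref{le:virtual}, its value is
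\begin{equation}\label{eq:cent}
J_t^{[i]}+\sum_{j\ne i}\|\xi^{[j]}_{0:t}-\mathcal G^{[j]}_tb^{[j]}_{0:t}\|^2 .
\end{equation}
Let $H$ and $\tilde H$ be the matrices of \eqref{eq:cent} and of $\tilde J_t$, as functions of $\theta$. By (F2), $H^{-1}=\Cov(\theta\mid\mathbf y_{0:t})$. Write $\mathbf b_{0:t}=\mathcal B\theta$. Then $\mathcal BH^{-1}\mathcal B^T\le\gamma I$ by \eqref{eq:kappa}, so $\mathcal B^T\mathcal B\le\gamma H$ by (F1). Summing Lemma~\ref{le:enc}b) over $j\neq i$,
\begin{equation}\label{eq:sandwich}
H\le(1+\alpha)\tilde H+\beta\mathcal B^T\mathcal B\le(1+\alpha)\tilde H+\beta\gamma H .
\end{equation}
Thus $\tilde H>0$ and $\tilde H^{-1}\le\frac{1+\alpha}{1-\beta\gamma}H^{-1}$.

At the true $\theta$, the normalized residuals of $\tilde J_t$ are the vector $\omega^{[i]}$ from the proof of Lemma~\ref{le:virtual} and the vectors $O_t^{[j]}\nu^{[j]}_{0:t}$, $j\ne i$. The $j$-th of these depends only on $\omega^{[j]}$, so together they have identity covariance. By (F3), $\theta-\hat\theta$ has zero mean and covariance $\tilde H^{-1}$, which gives \eqref{eq:main}. The load bound is Lemma~\ref{le:enc}c). The last statement follows from $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ and $\log(1+\varepsilon/3)\ge\varepsilon/4$.\eop

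\pf{Theorem~\ref{th:lower}}
We describe a system with $r=1$; for general $r$, each subsystem consists of $r$ independent copies. Fix an integer $\ell\ge1$ and numbers $\vartheta>1$, $\eta>0$. Subsystem~1 has states $a_0,\dots,a_\ell$, and its output is pure noise. Subsystem~2 has states $c_1,\dots,c_\ell$. The sequence $a_{0,t}$ is white with unit variance. Writing $c_{0,t}=a_{0,t}$, we set, for $k=1,\dots,\ell$,
\[
a_{k,t+1}=a_{k-1,t}+w^{[1]}_{k,t},\qquad c_{k,t+1}=c_{k-1,t}+w^{[2]}_{k,t},\qquad y^{[2]}_{k,t}=c_{k,t}+v_{k,t}.
\]
These disturbances and the initial values $a_{k,0}$, $c_{k,0}$, $k\geq1$, have variance $\eta$, and $v_{k,t}$ has variance $(\vartheta^k-\vartheta^{k-1})^{-1}$.

The matrix $\mathbf A$ is nilpotent and $b^{[1]}=b^{[2]}=a_0$, so $\bar\gamma=2$. Inserting exact delayed copies of $a_0$, with zero initial values, in \eqref{eq:J} gives $\lambda_1\le1$ and $\lambda_2\le\vartheta^\ell-1$. Hence $\bar\kappa_1\le2$ and $\bar\kappa_2\le2(\vartheta^\ell-1)$.

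Let $t\ge\ell$, and let $a\in\mathbb R^{r\ell}$ collect $a_{1,t},\dots,a_{\ell,t}$ over all copies. Apart from noise of variance $O(\eta)$, $a_{k,t}$ equals $a_{0,t-k}$. This sample has been read by sensors $1,\dots,k-1$ up to time $t-1$, and is read by sensor $k$ at time $t$. Different samples involve independent noises. Therefore $P^-=\Cov(a\mid\mathbf y_{0:t-1})$ and $P=\Cov(a\mid\mathbf y_{0:t})$ are diagonal and do not depend on $t$. As $\eta\to0$, their entries for $a_{k,t}$ tend to $\vartheta^{1-k}$ and $\vartheta^{-k}$.

Given $\vartheta_0>1$, let $\ell=\lfloor\log(\kappa/2)/\log\vartheta_0\rfloor$. If this is zero the claim is trivial, and the system with one stage and $\vartheta=2$ will do. Otherwise $2(\vartheta_0^\ell-1)<\kappa$. We can thus choose $\vartheta>\vartheta_0$ with $\bar\kappa_2\le\kappa$, and then $\eta$ so small that
\begin{equation}\label{eq:gap}
P^->\vartheta_0P .
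\end{equation}
Let $\mathcal F$ be generated by $\mathbf y_{0:t-1}$, by $y_t^{[1]}$ and by any randomization of the scheme. The estimate $\hat a$ of subsystem~1 is determined by $\mathcal F$ and by the message $m$ that it receives during step $t$.

\textbf{I)} Take $\vartheta_0=1+\varepsilon$. As $m$ is linear in $\mathbf y_{0:t}$, we have $\Cov(a\mid\mathcal F,m)=P^--X$, with $X\ge0$ and $\rank X\le\dim m$. If $\dim m<r\ell$, pick $f\ne0$ in $\ker X$. Then $\mathbb E(f^T(a-\hat a))^2\ge f^TP^-f>(1+\varepsilon)f^TPf$, and the scheme is not $\varepsilon$-optimal.

\textbf{II)} Take $\vartheta_0=1+4\varepsilon$. The vector $\delta=\mathbb E[a\mid\mathbf y_{0:t}]-\mathbb E[a\mid\mathbf y_{0:t-1}]$ is Gaussian and independent of $\mathcal F$. Its covariance is $P^--P>4\varepsilon P$, by \eqref{eq:gap}. Let $\hat\delta=\hat a-\mathbb E[a\mid\mathbf y_{0:t-1}]$. By orthogonality and $\varepsilon$-optimality, $\mathbb E(\delta_k-\hat\delta_k)^2\le\varepsilon P_{kk}$. By (F7), the expected length of $m$ is at least
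\[
\mathsf H(m\mid\mathcal F)\ge\mathsf h(\delta)-\mathsf h(\delta\mid\mathcal F,m)\ge\mathsf h(\delta)-\sum_k\mathsf h(\delta_k-\hat\delta_k)\ge\sum_{k=1}^{r\ell}\frac12\log_2\frac{4\varepsilon P_{kk}}{\varepsilon P_{kk}}=r\ell ,
\]
where $\mathsf H$ and $\mathsf h$ denote entropy and differential entropy.\eop

\pf{Corollary~\ref{cor:sharp}}
The lower bound is Theorem~\ref{th:lower}, part~I. For the upper bound, apply Theorem~\ref{th:upper} with
\[
\alpha=\frac{\varepsilon}{1+(1+\varepsilon)/\log\kappa},\qquad\beta=\frac{\alpha}{\gamma\log\kappa}.
\]
Then $\beta\gamma<1$, $(1+\alpha)/(1-\beta\gamma)=1+\varepsilon$ and $\alpha\lambda_i/\beta\le\kappa\log\kappa$. By concavity, $\log(1+\alpha)\ge(\alpha/\varepsilon)\log(1+\varepsilon)$, and $\varepsilon/\alpha\le1+2/\log\kappa$. Substitute these in \eqref{eq:load}. The asymptotic formula is uniform because $\log(1+\varepsilon)\le\log2$.\eop

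\pf{Theorem~\ref{th:constr}}
Let $\theta$ be the true vector, $\theta^u$ the unconstrained minimizer of $\tilde J_t$, and $\Theta_t$ the unconstrained minimum. Then $\tilde J_t(\cdot)=\Theta_t+\|\cdot-\theta^u\|^2_{\tilde H}$, and $\hat\theta$ is the projection of $\theta^u$ on $\mathbb K_t$ in the norm $\|\cdot\|_{\tilde H}$.

\textbf{I)} The set $\mathbb K_t$ contains $\theta$, so the projection exists, is unique, and is no farther from $\theta$ than $\theta^u$. By Lemmas~\ref{le:virtual} and~\ref{le:enc}a), $\tilde J_t(\theta)\le J_t^{[i]}+\sum_{j\ne i}\Xi_t^{[j]}\le\mathcal E_t$. Since $P_t^{[i]}$ is a diagonal block of $H^{-1}$, \eqref{eq:sandwich} gives
\[
\|x_t^{[i]}-\hat x_{t/t}^{[i]}\|^2_{(P_t^{[i]})^{-1}}\le\|\theta-\hat\theta\|_H^2\le(1+\varepsilon)\|\theta-\theta^u\|^2_{\tilde H}\le(1+\varepsilon)\mathcal E_t .
\]

\textbf{II)} By Lemma~\ref{le:finite}, \eqref{eq:sandwich} and $\|\tilde{\mathcal G}_t^{[j]}\|^2\le\lambda_j$, there are $c_1,c_2>0$ with $c_1I\le\tilde H\le c_2I$ for all $t$. Let $e_{k/t}$ be the $k$-th block of $\theta-\theta^u$ at time $t$. For $t'\ge t$, the cost $\tilde J_{t'}$ is $\tilde J_t$ plus nonnegative terms. Hence $\Theta_t$ increases to a limit $\Theta_\infty\le\sup_t\mathcal E_t$, and
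\[
c_1\sum_{k=0}^t\|e_{k/t'}-e_{k/t}\|^2\le\Theta_{t'}-\Theta_t,\qquad c_1\sum_{k=0}^t\|e_{k/t}\|^2\le\mathcal E_t .
\]
So $e_{k/t}$ has a limit $e_k^\infty$ as $t\to\infty$, and $\sum_k\|e_k^\infty\|^2<\infty$ by Fatou's lemma. It follows that
\[
\|e_{t-N:t/t}\|\le\|e^\infty_{t-N:t}\|+\sqrt{(\Theta_\infty-\Theta_t)/c_1}\to0 .
\]
The vector equal to $\theta^u$ before $t-N$ and to $\theta$ from $t-N$ on belongs to $\mathbb K_t$. Thus $c_1\|\hat\theta-\theta^u\|^2\le c_2\|e_{t-N:t/t}\|^2\to0$, and the claim follows.

\textbf{III)} Let $\theta^c$ be the unconstrained minimizer of \eqref{eq:cent}, and let $d$ be the data of subsystem $i$. Under the Gaussian law, $\theta^c=\mathbb E[\theta\mid\mathbf y_{0:t}]$ and
\[
\Cov(\theta^c\mid d)=\Cov(\theta\mid d)-H^{-1}\le\tilde H^{-1}-H^{-1}\le\varepsilon H^{-1}.
\]
Given $d$, write $(\theta,\theta^c)$ as an affine function of a standard Gaussian vector $n$. The map $n\mapsto\theta^c$ is then $\sqrt\varepsilon$-Lipschitz into the norm $\|\cdot\|_H$. The estimate $\hat x^c$ is a block of the projection of $\theta^c$ on $\mathbb K_t$ in that norm. So, for any vector $f$, the map $n\mapsto f^T\hat x^c$ is Lipschitz with constant $(\varepsilon f^TP_t^{[i]}f)^{1/2}$. Conditioning on $\theta\in\mathbb K_t$ restricts $n$ to a convex set, and (F4) applies.\eop

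\pf{Theorem~\ref{th:bits}}
Let $\alpha=\varepsilon/3$ and omit the index $i$. We use a variant of the recursion with a growing buffer. The subsystem holds the transmitted readings $m=\tilde{\mathcal G}b+n$ and the withheld readings $s=Yb+n'$, where $b=b_{0:t}$. We maintain the properties
\begin{equation}\label{eq:binv}
\mathbb E(n,n')=0,\qquad\Cov(n,n')=I,\qquad\tilde{\mathcal G}^T\tilde{\mathcal G}+Y^TY=\mathcal G_t^T\mathcal G_t .
\end{equation}
At the start of step $t$, both matrices are padded with zero columns, $\xi_t$ is appended to $s$, and the last block row of $\mathcal G_t$ is appended to $Y$. Let $W=\bar\gamma^{-1}I+\tilde{\mathcal G}^T\tilde{\mathcal G}$. While $YW^{-1}Y^T$ has an eigenvalue $\mu>\alpha$, do the following.

Rotate the buffer so that its first entry $s_1=f^Tb+n_1'$ has $f^TW^{-1}f=\mu$. Quantize $s_1-\hat s$ as in (F5), with a fresh dither, where $\hat s=f^TW^{-1}\tilde{\mathcal G}^Tm$ is known to the receivers. Send $\iota$ with the code (F6), so that the receivers obtain $s_1+q$. Append $(s_1+q)/\sqrt2$ to $m$, and replace $s_1$ by $(s_1-q)/\sqrt2$.

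Both new readings have the row $f^T/\sqrt2$, and their noises are an orthogonal transform of $(n_1',q)$. So \eqref{eq:binv} is preserved, and the noises of different subsystems remain uncorrelated. Each transmission multiplies $\det(\bar\gamma W)$ by $1+\mu/2$, and padding leaves it unchanged. Hence, summing over all transmissions up to step $t$,
\begin{equation}\label{eq:bsum}
\sum\log(1+\mu/2)\le r_i(t+1)\log(1+\bar\kappa_i).
\end{equation}
Each term exceeds $\log(1+\varepsilon/6)\ge\varepsilon/7$, so the loop stops. Then $Y^TY\le\alpha W$, which is Lemma~\ref{le:enc}b) with $\beta=\alpha/\bar\gamma$. The proof of Theorem~\ref{th:upper} uses only this inequality and the first two moments of the residuals. The unconstrained estimators \eqref{eq:mhe} are therefore $\varepsilon$-optimal.

To count the bits, write
\[
s_1-\hat s=\bar\gamma^{-1}f^TW^{-1}b+(n_1'-f^TW^{-1}\tilde{\mathcal G}^Tn).
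\]
The two terms have variances at most $\bar\gamma^{-1}\|W^{-1}f\|^2$ and $1+\|\tilde{\mathcal G}W^{-1}f\|^2$, whose sum is $1+\mu$. Thus $\mathbb E(s_1-\hat s)^2\le2(1+\mu)$. Since $|\iota|\le1+|s_1-\hat s|/\sqrt{12}$, we get $\mathbb E(1+|\iota|)^2\le8+(1+\mu)/3\le9(1+\mu/2)$. By (F6) and Jensen's inequality, the expected length is at most
\[
6+\log_2(1+\mu/2)\le44\,\varepsilon^{-1}\log(1+\mu/2).
\]
The values of $\mu$ do not depend on the data, and \eqref{eq:bsum} concludes the proof.\eop

\pf{Theorem~\ref{th:local}}
Distant subsystems receive coarser messages. Beyond a distance $K$, messages are replaced by rough estimates of the interface trajectories, which we call anchors.

Rescale all signals by one constant so that $\gamma=1$; then $\lambda_j\le\kappa$. Fix $t$, and write $z=\mathbf z_{0:t}$ and $b^{[j]}_{0:t}=\mathcal B_jz$. The map $\mathcal B_j$ involves only the blocks of $z$ in $\mathcal N(j,1)$, and has norm at most one. In this proof,
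\[
H=\sum_j\mathcal B_j^T(\mathcal G_t^{[j]})^T\mathcal G_t^{[j]}\mathcal B_j=\Cov(z\mid\mathbf y_{0:t})^{-1},
\]
by (F2) and Lemma~\ref{le:virtual}. With $\Delta=2^g$, (F1) and \eqref{eq:kappa} give
\begin{equation}\label{eq:spec}
I\le\sum_j\mathcal B_j^T\mathcal B_j\le H\le\kappa\sum_j\mathcal B_j^T\mathcal B_j\le\kappa\Delta I .
\end{equation}
In particular $\kappa\ge1$. Put $\sigma=\kappa\Delta$ and $\rho=1-1/(2\sigma)$. Let $k$ be the least positive integer with
\begin{equation}\label{eq:k}
4\rho^k(2k+2)^{g/2}\le\varepsilon/(4\sqrt\sigma),
\end{equation}
and let $K=2k+1=O(\log(2/\varepsilon))$. Implied constants depend only on $\kappa$ and $g$. Define
\[
\delta_d=\min\{1/2,\,c_0\varepsilon\rho^{-d/2}\},\qquad c_0^{-1}=8\sigma\Delta\sum_{d\ge1}\rho^{d/2-2}.
\]

\textbf{a) Messages.} For each $d=1,\dots,K$, subsystem $j$ runs \eqref{eq:enc1}--\eqref{eq:enc3} with $\alpha=\delta_d/(2\kappa)$ and $\beta=\delta_d/2$. This $d$-th stream is relayed to $\mathcal N(j,d)$ along a shortest-path tree. By Lemma~\ref{le:enc}, it satisfies $0\le\mathcal G_t^T\mathcal G_t-\tilde{\mathcal G}_t^T\tilde{\mathcal G}_t\le\delta_dI$. Since $\alpha\lambda_j/\beta\le1$ and $\log(1+\alpha)\ge\alpha\log2$, its load is at most $r(1+1/\alpha)\le3r\kappa/\delta_d$.

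We also maintain the following property, by induction on $t$. After the exchanges of step $t$, all subsystems in $\mathcal N(j,K)$ know an anchor $\bar z^{[j]}$, linear in $\mathbf y_{0:t-1}$, with
\begin{equation}\label{eq:anchor}
\Cov(z^{[j]}_{0:t}-\bar z^{[j]})\le4I .
\end{equation}
At $t=0$ take $\bar z^{[j]}=0$; the error covariance is then at most $I$.

\textbf{b) Estimation of the interface.} Fix $i$, and consider $\sum_j\|m^{[j]}_{0:t}-\tilde{\mathcal G}^{[j]}_t\mathcal B_j\zeta\|^2$ as a function of $\zeta$. For $j$ at distance $d_j\in\{1,\dots,K\}$ from $i$, the $d_j$-th stream is used. For $j=i$ and for $d_j>K$, we use $\xi^{[j]}_{0:t}$ and $\mathcal G_t^{[j]}$. Let $\tilde H$ be the matrix of this function and $\tilde z=\tilde H^{-1}\tilde f$ its minimizer. By (F3), $\Cov(z-\tilde z)=\tilde H^{-1}$. By \eqref{eq:spec},
\[
H-X\le\tilde H\le H,\qquad X=\sum_{1\le d_j\le K}\delta_{d_j}\mathcal B_j^T\mathcal B_j\le H/2 .
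\]
Consequently $\tilde H^{-1}\le2I$, $\|I-\tilde H/\sigma\|\le\rho$ and $\tilde H^{-1}\le H^{-1}+2H^{-1}XH^{-1}$.

Let $\zeta_0=\bar z$ be the vector of all anchors, and $\zeta_{l+1}=\zeta_l+(\tilde f-\tilde H\zeta_l)/\sigma$. The matrices $H$ and $\tilde H$ couple only blocks at distance at most two, and a block of $\tilde f$ involves only messages from distance at most one. So the blocks of $\zeta_k$ in $\mathcal N(i,1)$ depend only on messages and anchors from $\mathcal N(i,K)$. Subsystem $i$ computes them, and estimates $b^{[i]}_{0:t}$ by $\mathcal B_i\zeta_k$.

Let $v$ be a unit vector supported in $\mathcal N(i,1)$, and put $p=v^TH^{-1}v\ge1/\sigma$. As in \cite{Demko}, we use a polynomial expansion,
\[
h=H^{-1}v=\sigma^{-1}\sum_{l\ge0}(I-H/\sigma)^lv .
\]
The $l$-th term is supported in $\mathcal N(i,2l+1)$, and $\|I-H/\sigma\|\le1-1/\sigma\le\rho$. Hence the part of $h$ at distance at least $d-1$ from $i$ has norm at most $\rho^{d/2-1}$, and $\sum_{d_j=d}\|\mathcal B_jh\|^2\le\Delta\rho^{d-2}$. By the choice of $c_0$,
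\[
v^T\tilde H^{-1}v\le p+2\Delta\sum_{d\geq1}\delta_d\rho^{d-2}\le p+\frac\varepsilon{4\sigma}\le(1+\varepsilon/4)\,p .
\]
Next, $v^T(\zeta_k-\tilde z)=v_k^T(\bar z-z)+v_k^T(z-\tilde z)$, where $v_k=(I-\tilde H/\sigma)^kv$ is supported in $\mathcal N(i,K)$ and has norm at most $\rho^k$. Apply \eqref{eq:anchor} block by block. By the triangle inequality and \eqref{eq:k}, the standard deviation of $v^T(\zeta_k-\tilde z)$ is at most
\[
\rho^k\big(2|\mathcal N(i,K)|^{1/2}+\sqrt2\big)\le\varepsilon\sqrt p/4 .
\]
Thus $v^T(z-\zeta_k)$ has variance at most $(1+3\varepsilon/8)^2p\le(1+\varepsilon)p$. Since $v$ is arbitrary,
\begin{equation}\label{eq:bi}
\Cov(b^{[i]}_{0:t}-\mathcal B_i\zeta_k)\le(1+\varepsilon)\Cov(b^{[i]}_{0:t}\mid\mathbf y_{0:t}).
\end{equation}

\textbf{c) Estimation of the state.} Let $\psi=(x_t^{[i]},z^{[i]}_{0:t+1})$. Once $z$ is fixed, $\sum_jJ_t^{[j]}$ splits over the subsystems. Together with \eqref{eq:sub}, this gives
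\[
\psi=\mathcal T_1y^{[i]}_{0:t}+\mathcal T_2b^{[i]}_{0:t}+e,
\]
for suitable matrices $\mathcal T_1$, $\mathcal T_2$, with $e$ independent of $(\mathbf y_{0:t},z)$. Subsystem $i$ sets $\hat\psi=\mathcal T_1y^{[i]}_{0:t}+\mathcal T_2\mathcal B_i\zeta_k$. By \eqref{eq:bi},
\[
\Cov(\psi-\hat\psi)\le\Cov(e)+(1+\varepsilon)\mathcal T_2\Cov(b^{[i]}_{0:t}\mid\mathbf y_{0:t})\mathcal T_2^T\le(1+\varepsilon)\Cov(\psi\mid\mathbf y_{0:t}).
\]
This proves $\varepsilon$-optimality at time $t$. As $\gamma=1$, it also provides an estimate $\hat z$ of $z^{[i]}_{0:t+1}$ with error covariance at most $2I$.

\textbf{d) Update of the anchors.} Subsystem $i$ appends the last block of $\hat z$ to $\bar z^{[i]}$. This takes at most $r$ scalars, and raises the trace of the error covariance of the anchor by at most $2r$. Then, while this covariance has a unit eigenvector $v$ with eigenvalue larger than $4$, it replaces $\bar z^{[i]}$ by $\bar z^{[i]}+vv^T(\hat z-\bar z^{[i]})$. The direction $v$ does not depend on the data, so only the scalar $v^T\hat z$ must be sent. Each replacement lowers the trace by more than $4-2=2$. Hence the loop stops, and \eqref{eq:anchor} holds at time $t+1$ once these scalars have been relayed during step $t+1$. The initial trace is at most $r$, so the first $t$ updates contain at most $r(t+1)$ replacements. The anchor stream therefore has load at most $2r$.

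\textbf{e) Load of a link.} All relaying takes $K$ rounds. A stream of range $d$ crosses a link at most once, and only if its source is within distance $d$ of each endpoint. Since $1/\delta_d\le2+\rho^{d/2}/(c_0\varepsilon)$, the load of a link is at most
\[
\sum_{d=1}^K(1+d)^g\,\frac{3r\kappa}{\delta_d}+2r(1+K)^g=O\big(r/\varepsilon+rK^{g+1}\big)=O(r/\varepsilon).
\]
\eop

\end{document}
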